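# Multi-class Semi-supervised Learning under Low-Density Separation: Logarithmically Many Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Introduction

Labels are often expensive, whereas unlabelled observations are cheap. Semi-supervised learning (SSL) tries to exchange one for the other. Its most common justification is *low-density separation*: few observations lie near the boundary between the classes.

The thesis [9] builds on this hypothesis in the multi-class setting. It bounds the error of a majority vote through the margins of unlabelled observations, and it uses the bound to drive a self-learning algorithm. The bound involves the unknown labels, so the algorithm evaluates it by treating the votes as true class probabilities. The motivating question therefore remains. *Does low-density separation, without a model for the classes, allow an efficient algorithm to replace labels by unlabelled data?*

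We show that it does, and that the saving is exponential. Let $\mathbf x\in\mathbb R^d$ have any sub-Gaussian distribution, and let the labels in $\{1,\dots,K\}$ be arbitrary. For a linear classifier $h_W$, let $D_\gamma(W)$ be the probability of a margin below $\gamma$, divided by $\gamma$. For fixed $K,\gamma,\varepsilon$, we give an algorithm that runs in **polynomial time**, uses polynomially many unlabelled observations and **$O(\log d)$ labelled examples**, and returns $\hat h$ with error rate

$$R(\hat h)\le\inf_{\|W\|\le1}\big\{R(h_W)+C_0D_\gamma(W)\big\}+\varepsilon ,$$

where $C_0$ is universal. In particular, classes separated by a margin are learnt to error $\varepsilon$. The order $\log d$ is optimal, and without unlabelled data every algorithm needs $\Omega(d)$ labels. We assume no independence, symmetry, mixture structure or connectedness, and no initial classifier.

The paper is organised in three chapters. Chapter 1 gives the framework, related works and tools. Chapter 2 proves a bound on the error of pseudo-labels that can be computed from unlabelled data. Chapter 3 turns this bound into a self-learning algorithm and establishes the lower bounds.

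# Chapter 1. Low-Density Separation and Its Use in SSL

## 1.1 Margins and the Density at the Boundary

Let $(\mathbf x,y)\in\mathbb R^d\times\{1,\dots,K\}$ be random, with $d,K\ge2$. We observe $l$ labelled and $u$ unlabelled independent draws. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. The spectral norm is $\|\cdot\|_{\rm op}$.

**Definition 1.1.1.** For $W\in\mathbb R^{d\times K}$, let $h_W(\mathbf x)=\operatorname{argmax}_c(W^\top\mathbf x)_c$, with ties given to the smallest index. The *error rate* of $h$ is $R(h)=\mathbb P(h(\mathbf x)\ne y)$. Its *transductive error rate* $R_{\mathcal U}(h)$ is its proportion of mistakes on the unlabelled sample.

**Definition 1.1.2.** For scores $s\in\mathbb R^K$, the *margin of class $c$* and the *unsigned margin* are

$$\mathcal M(s,c)=s_c-\max_{c'\ne c}s_{c'},\qquad m(s)=\max_c\mathcal M(s,c).$$

The *density at the boundary* is $D_\gamma(W)=\mathbb P\big(m(W^\top\mathbf x)<\gamma\big)/\gamma$.

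Our only assumption concerns the tails of $\mathbf x$.

**Assumption 1.1.3.** For every unit vector $z$, $\ \mathbb E\exp\big((z\cdot\mathbf x)^2\big)\le2$.

The assumption fixes the scale of one-dimensional projections, so $\|\mathbf x\|$ may be of order $\sqrt d$. Classical margin bounds then require order $d$ labels. Intercepts can be included by adding a constant feature and rescaling.

## 1.2 Related Works

Transductive bounds based on unlabelled margins were introduced in [1] and extended to several classes in [9, 10]. They guide the choice of thresholds, but do not establish a saving of labels. The results of [2, 19] apply to general hypothesis classes. They require a cover of the compatible classifiers or a global minimiser of a non-convex objective, and neither is known to be efficiently computable in general. A computational obstruction for general-purpose semi-supervised learners is proved in [8].

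Efficient algorithms are known under structural assumptions.

- Self-training is analysed with Gaussian noise in [15]. For mixtures of two rotationally symmetric distributions, it reaches the Bayes error from $O(d)$ labels [11].
- A halfspace can be learnt without labels when the data are an affine image of a symmetric log-concave product distribution with one band removed [6]. The running time there is also polynomial in the inverse margin, which is not the case here.
- Moments of sub-Gaussian distributions have sum-of-squares upper bounds [7]. This allows one to cluster mixtures whose means are far apart relative to the spread of the components.

To our knowledge, no polynomial-time algorithm with $o(d)$ labels was known for general sub-Gaussian data with a constant margin, even for $K=2$.

## 1.3 Gaussian and Algebraic Tools

Throughout, $g$ denotes a standard Gaussian vector. We recall four results.

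**Theorem 1.3.1** (Talagrand; Section 8.6 in [18]). *Let $X$ be centred, with $\mathbb E\exp((z\cdot X)^2/a^2)\le2$ for all unit $z$. For every finite set $\mathcal S$,*
$$\mathbb E\max_{z\in\mathcal S}z\cdot X\le La\,\mathbb E\max_{z\in\mathcal S}z\cdot g,$$
*where $L$ is universal.*

**Theorem 1.3.2** (Caffarelli [5]). *A distribution with a log-concave density relative to the standard Gaussian is the image of that Gaussian under a $1$-Lipschitz map.*

**Theorem 1.3.3** (Theorem 4.1.1 in [17]). *For symmetric $N\times N$ matrices $A_\alpha$,*
$$\mathbb E\Big\|\sum_\alpha g_\alpha A_\alpha\Big\|_{\rm op}\le\sqrt{2\ln(2N)}\,\Big\|\sum_\alpha A_\alpha^2\Big\|_{\rm op}^{1/2}.$$

**Theorem 1.3.4** (Schmüdgen [16]). *Suppose polynomials $p_1,\dots,p_r$ define a compact set $\{p_1\ge0,\dots,p_r\ge0\}$. Every polynomial that is strictly positive on this set equals $\sum_{J\subseteq\{1,\dots,r\}}\sigma_J\prod_{j\in J}p_j$, where each $\sigma_J$ is a sum of squares.*

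The next lemma completes a sub-Gaussian vector to a Gaussian one. It is not ours. Its first step is the tensorisation argument of [12], which builds on work of J. Liu. Its second step comes from the solution of Talagrand's convexity problem [13]. We include a proof of the form that we need.

**Lemma 1.3.5.** *There is a universal $c_*\in(0,1]$ with the following property. Let $\mathbf x$ be centred and finitely supported, and suppose that*

$$\mathbb E\exp\big((z\cdot\mathbf x)^2/c_*^2\big)\le2\quad\text{for all unit }z.\tag{1.1}$$

*On an extended probability space there are a standard Gaussian vector $g$ and a random matrix $0\preceq Q\preceq I$ such that*

$$e^{v\cdot\mathbf x}=\mathbb E\big[e^{v\cdot g-v^\top Qv/2}\,\big|\,\mathbf x\big]\quad\text{for all }v\in\mathbb R^d.\tag{1.2}$$

*Proof.* Let $\mathbf x$ take the distinct values $x_i$ with probabilities $p_i>0$.

**Comparison.** We claim that, for all vectors $v_i$ and all numbers $a_i$ with $\sum p_ia_i=0$,

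$$\sum_ip_i\,v_i\cdot x_i\le\tfrac12\,\mathbb E\max_i(a_i+v_i\cdot g).\tag{1.3}$$

Concatenate $N$ independent copies $x_{I_1},\dots,x_{I_N}$ into a vector $X$. It is sub-Gaussian with constant $O(c_*)$, independently of $N$. Choose $c_*$ so that Theorem 1.3.1 applies to $X$ with factor $1/2$, and take

$$\mathcal S=\Big\{(v_{i_1},\dots,v_{i_N}):\ \sum_ra_{i_r}\ge-N^{2/3}\Big\}.$$

The sequence $(I_r)$ satisfies this constraint with probability tending to one, and $|z\cdot X|=O(N)$ on $\mathcal S$. Hence the expected maximum for $X$ is at least $N\sum p_iv_i\cdot x_i-o(N)$. The expected Gaussian maximum is at most $N\,\mathbb E\max_i(a_i+v_i\cdot g)+N^{2/3}$. Letting $N\to\infty$ gives (1.3).

**Coupling.** Consider

$$F(a,v)=\mathbb E\ln\sum_ip_ie^{a_i+v_i\cdot g}-\sum_ip_i(a_i+v_i\cdot x_i).$$

Since $g$ and $\mathbf x$ are centred, adding a common pair to all $(a_i,v_i)$ leaves $F$ unchanged. On the subspace $\sum p_i(a_i,v_i)=0$, inequality (1.3) gives

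$$F\ge\ln\min_ip_i+\tfrac12\mathbb E\max_i(a_i+v_i\cdot g).$$

On this subspace the last expectation is positively homogeneous, and it is positive away from the origin. Thus $F$ has a global minimiser. At that point, put

$$\pi_i(g)=\frac{p_ie^{a_i+v_i\cdot g}}{\sum_jp_je^{a_j+v_j\cdot g}}.$$

Stationarity gives $\mathbb E\pi_i(g)=p_i$ and $\mathbb E[g\,\pi_i(g)]=p_ix_i$. Couple $\mathbf x$ with $g$ by $\mathbb P(\mathbf x=x_i\mid g)=\pi_i(g)$. Then $\mathbb E[g\mid\mathbf x]=\mathbf x$.

**Martingale.** Each $\pi_i$ is log-concave. By Theorem 1.3.2, we can realise the coupling as $g=\psi_{\mathbf x}(B_1)$, where $\psi_{\mathbf x}$ is $1$-Lipschitz and $B$ is a Brownian motion independent of $\mathbf x$. The Clark–Ocone formula gives

$$g-\mathbf x=\int_0^1J_r\,dB_r,\qquad J_r=\mathbb E[D\psi_{\mathbf x}(B_1)\mid\mathbf x,B_r],\qquad\|J_r\|_{\rm op}\le1.$$

Set $Q=\int_0^1J_rJ_r^\top dr$. By Novikov's criterion, $\exp\big(v\cdot(g-\mathbf x)-v^\top Qv/2\big)$ has conditional mean one given $\mathbf x$. This is (1.2). □

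# Chapter 2. A Computable Bound on the Error of Pseudo-Labels

## 2.1 Problem Statement

Fix $K$ and $\gamma,\varepsilon\in(0,1]$. The letter $C$ denotes constants that depend only on these parameters and may change from line to line.

Multiplying $\mathbf x$ and $\gamma$ by $c_*$ changes no prediction and divides $D_\gamma$ by $c_*$. We therefore assume (1.1) in this chapter. We do not assume that $\mathbf x$ is centred or finitely supported.

Let $h_V$ be the current classifier, whose predictions serve as pseudo-labels. Let $h_W$ be an unknown competitor, and write $U=W-V$. We seek an upper bound on

$$\operatorname{dis}(V,W)=\mathbb P\big(h_V(\mathbf x)\ne h_W(\mathbf x)\big)$$

that holds for all $\|U\|\le1$. Apart from $D_\gamma(W)$, the bound should be an explicit function of $U$ computed from unlabelled data. Its form should also reveal how to correct $V$ when the pseudo-labels are poor.

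## 2.2 The Bound in the Multi-class Framework

Three lemmas lead to the theorem. The first treats the ideal case where the error in the scores is Gaussian. The second expresses this case through polynomials. The third, which is the main step, describes how an arbitrary sub-Gaussian distribution can depart from it.

**Lemma 2.2.1.** *Let $s\in\mathbb R^K$, $c_0\in\operatorname{argmax}_cs_c$ and $Z\sim N(0,S)$ with $0\preceq S\preceq I$. For every $\theta>0$,*

$$\mathbb P\big(\exists c\ne c_0:\ \mathcal M(s+Z,c)\ge\theta\big)\le\frac3\theta\,\mathbb P\big(m(s+Z)<\theta\big).$$

*Proof.* Write $Z=S^{1/2}g$. For $c\ne c_0$, consider the following sets of values of $g$:

$$E_c=\{\mathcal M(s+Z,c)\ge\theta\},\qquad E_c'=\{\mathcal M(s+Z,c)>0\}.$$

On $E_c'$ we have $Z_c>Z_{c_0}$, so $\mathbb P(E_c')\le1/2$. The margin is $2$-Lipschitz in $g$, so $E_c'$ contains the open $\theta/2$-neighbourhood of $E_c$.

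Let $\Phi$ be the standard normal distribution function. If $\mathbb P(E_c)>0$, Gaussian isoperimetry gives

$$\Phi^{-1}(\mathbb P(E_c))+\theta/2\le\Phi^{-1}(\mathbb P(E_c'))\le0.$$

Since $(\ln\Phi)'\ge\sqrt{2/\pi}$ on $(-\infty,0]$, we get $\mathbb P(E_c')\ge(1+\theta/3)\mathbb P(E_c)$. The sets $E_c'\setminus E_c$ are disjoint and lie in $\{m(s+Z)<\theta\}$. Summing over $c$ proves the claim. □

Call a polynomial $q$ on $\mathbb R^K$ *admissible* if $\mathbb Eq(Z)>0$ whenever $Z\sim N(0,S)$ and $\operatorname{tr}S\le1$.

**Lemma 2.2.2.** *There are a finite set $\mathcal Q$ of admissible polynomials and a rule $s\mapsto q_s\in\mathcal Q$, both depending only on $K,\gamma,\varepsilon$, with the following property. Put*

$$P_V(U)=\mathbb E\,q_{V^\top\mathbf x}(U^\top\mathbf x).$$

*Then, for every $V$ and every $W=V+U$ with $\|U\|\le1$,*

$$\operatorname{dis}(V,W)\le7D_\gamma(W)+\varepsilon/2-P_V(U).\tag{2.1}$$

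*Proof.* Let $\chi$ equal $0$ below $\gamma/2$, equal $1$ above $\gamma$, and be linear in between. With $c_0=\operatorname{argmax}_cs_c$, define

$$f_s(t)=\frac6\gamma\Big(1-\sum_c\chi(\mathcal M(s+t,c))\Big)-\sum_{c\ne c_0}\chi(\mathcal M(s+t,c)).$$

At most one class has a positive margin. Lemma 2.2.1 with $\theta=\gamma/2$ therefore gives $\mathbb Ef_s(Z)\ge0$ when $\operatorname{tr}S\le1$. Moreover,

$$\mathbb 1_{h_V(\mathbf x)\ne h_W(\mathbf x)}\le\frac7\gamma\,\mathbb 1_{m(W^\top\mathbf x)<\gamma}-f_{V^\top\mathbf x}(U^\top\mathbf x).\tag{2.2}$$

Indeed, the two sides are equal when $m(W^\top\mathbf x)\ge\gamma$. Otherwise the right side is at least $1/\gamma\ge1$.

The functions $f_s$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, they form a totally bounded set for the norm $\sup_t|f(t)|e^{-\|t\|^2/4}$.

Polynomials approximate every bounded continuous function in this norm. To see this, first approximate by a smooth periodic function of large period, then by a trigonometric polynomial, and finally by a Taylor polynomial. The last step works because $\sup_{r\ge0}(\omega r)^je^{-r^2/4}/j!\to0$ as $j\to\infty$.

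Put $\eta=\varepsilon/10$. We can thus choose $q_s$ from a finite set so that

$$|q_s(t)-f_s(t)-3\eta|\le\eta\,e^{\|t\|^2/4}\quad\text{for all }t.$$

The choice can be made from the rounded values of $f_s$ on a fixed finite grid.

By diagonalisation and Jensen's inequality, $\mathbb Ee^{\|Z\|^2/4}\le2$ when $\operatorname{tr}S\le1$, and $\mathbb Ee^{\|U^\top\mathbf x\|^2/4}\le2$ when $\|U\|\le1$. Consequently $\mathbb Eq_s(Z)\ge\eta$, so $q_s$ is admissible. Likewise $P_V(U)\le\mathbb Ef_{V^\top\mathbf x}(U^\top\mathbf x)+5\eta$. Taking expectations in (2.2) gives (2.1). □

Let $k\ge1$ bound the degrees in $\mathcal Q$. Regard $U$ as a vector in $\mathbb R^{dK}$, and write

$$\varphi(U)=(U,U^{\otimes2},\dots,U^{\otimes k})\in\mathbb R^n,\qquad\bar\varphi(U)=(1,\varphi(U)),\qquad n\le d^C.$$

For symmetric matrices $A=(A_1,\dots,A_n)$ of size $n+1$, define

$$\Psi_A(U)=\big(\bar\varphi(U)^\top A_\alpha\,\bar\varphi(U)\big)_{\alpha=1}^n .$$

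**Lemma 2.2.3.** *There is $\Gamma\ge1$, depending only on $K,\gamma,\varepsilon$, such that for every $V$ we have a polynomial identity*

$$P_V(U)=\sigma_0(U)+(1-\|U\|^2)\,\sigma_1(U)+\langle\varphi(U),\Psi_A(U)\rangle,\qquad\sum_\alpha A_\alpha^2\preceq\Gamma^2I.\tag{2.3}$$

*Here $\sigma_0,\sigma_1$ are sums of squares of degree at most $C$, with Gram matrices whose entries are at most $d^C$ in absolute value.*

*Proof.* **Reductions.** We prove the statement for $P(U)=\mathbb Eq(U^\top\mathbf x)$, where $(\mathbf x,q)$ is any random pair such that $\mathbf x$ satisfies (1.1) and $q\in\mathcal Q$.

Replace $\mathbf x$ by its conditional expectations on increasing finite $\sigma$-fields that make $q$ measurable and generate $\sigma(\mathbf x,q)$. Jensen's inequality preserves (1.1), and the coefficients of the resulting polynomials converge to those of $P$. The polynomials of the form (2.3), with the stated bounds, form a compact set. We may therefore assume finite support.

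Next, replace $(\mathbf x,q)$ by $(\xi\mathbf x,q(\xi\,\cdot))$ for an independent uniform sign $\xi$. This preserves $P$ and admissibility, and it at most doubles $\mathcal Q$. We may therefore assume that $\mathbf x$ is centred.

**Expansion.** Take $(g,Q)$ from Lemma 1.3.5, conditionally independent of $q$ given $\mathbf x$. Put

$$S=U^\top(I-Q)U\in\mathbb R^{K\times K}.$$

Define the symmetric Hermite tensors $H_j$ by $e^{v\cdot g-\|v\|^2/2}=\sum_j\langle v^{\otimes j},H_j(g)\rangle/j!$. For $v=Ut$ with $t\in\mathbb R^K$, identity (1.2) becomes

$$e^{t\cdot U^\top\mathbf x}=\mathbb E\Big[e^{t^\top St/2}\sum_{j\ge0}\frac{\langle(Ut)^{\otimes j},H_j(g)\rangle}{j!}\ \Big|\ \mathbf x,q\Big].$$

For $\mathbf c=(c_1,\dots,c_j)\in\{1,\dots,K\}^j$, set

$$a_{\mathbf c}(S)=\mathbb E_{Z\sim N(0,S)}\,\partial_{c_1}\!\cdots\partial_{c_j}q(Z).$$

This is a polynomial in $S$ of degree at most $k$, determined by $q$. Apply the differential operator $q(\partial_t)$ at $t=0$ to the preceding identity, and take expectations. Differentiation under the expectation is justified because $Q$ is bounded and $g$ is Gaussian. Writing $u_c$ for the columns of $U$, we obtain

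$$P(U)=\mathbb E\,a_\emptyset(S)+\sum_{j=1}^k\frac1{j!}\sum_{\mathbf c\in\{1,\dots,K\}^j}\big\langle u_{c_1}\otimes\dots\otimes u_{c_j},\ \mathbb E[a_{\mathbf c}(S)H_j(g)]\big\rangle.\tag{2.4}$$

**The first term.** By admissibility, $a_\emptyset$ is strictly positive on $\{S\succeq0,\ \operatorname{tr}S\le1\}$. This compact set is defined by the non-negativity of all principal minors and of $1-\operatorname{tr}S$. For each of the finitely many $q$, fix a representation of $a_\emptyset$ given by Theorem 1.3.4. These representations do not depend on $d$.

Now substitute $S=Y^\top Y$, where $Y=(I-Q)^{1/2}U$. By the Cauchy–Binet formula, each principal minor becomes a sum of squares of polynomials in $U$. Also,

$$1-\operatorname{tr}S=(1-\|U\|^2)+\|Q^{1/2}U\|^2.$$

For each value of $(q,Q)$, the polynomial $a_\emptyset(S)$ thus has the form $\sigma_0+(1-\|U\|^2)\sigma_1$. It involves at most $d^C$ squares, each of bounded degree and with coefficients at most $d^C$. Averaging the Gram matrices gives the first two terms of (2.3).

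**The remaining terms.** Each entry of $S$ is a quadratic form in $U$ with spectral norm at most one. A monomial of degree $r$ in these entries is therefore a quadratic form in $U^{\otimes r}$ with spectral norm at most one. Hence

$$a_{\mathbf c}(S)=\bar\varphi(U)^\top B_{\mathbf c}\,\bar\varphi(U),\qquad\|B_{\mathbf c}\|_{\rm op}\le C,$$

where the symmetric matrix $B_{\mathbf c}$ depends on $(q,Q)$ but not on $U$.

The coordinates of $U^{\otimes j}$ are indexed by pairs $\alpha=(\mathbf c,\mathbf i)$ with $\mathbf i\in\{1,\dots,d\}^j$. Define

$$A_{(\mathbf c,\mathbf i)}=\frac1{j!}\,\mathbb E\big[B_{\mathbf c}\,H_j(g)_{\mathbf i}\big].$$

The double sum in (2.4) is then $\langle\varphi(U),\Psi_A(U)\rangle$.

For every tensor $T$ we have $\mathbb E\langle T,H_j(g)\rangle^2\le j!\,\|T\|^2$. By duality, $\|\mathbb E[fH_j(g)]\|^2\le j!\,\mathbb Ef^2$ for every square-integrable random variable $f$, whatever its dependence on $g$. Applying this to each coordinate of $B_{\mathbf c}z$ gives

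$$\sum_{\mathbf i}\|A_{(\mathbf c,\mathbf i)}z\|^2\le\frac1{j!}\,\mathbb E\|B_{\mathbf c}z\|^2\le C\|z\|^2.$$

The number of indices $\mathbf c$ does not depend on $d$. Summing over them yields $\sum_\alpha A_\alpha^2\preceq\Gamma^2I$. □

The coupling of Lemma 1.3.5 need not be efficiently computable. We use it only to show that (2.3) has a solution. A solution can then be found by convex optimisation.

**Theorem 2.2.4.** *Given $V$ and $\delta\in(0,1/2]$, one can compute matrices $A$ with $\sum_\alpha A_\alpha^2\preceq\Gamma^2I$, using at most $(d/\delta)^C$ unlabelled observations and operations, such that the following holds with probability at least $1-\delta$. For every $W=V+U$ with $\|U\|\le1$,*

$$\operatorname{dis}(V,W)\le7D_\gamma(W)+\frac{3\varepsilon}4-\langle\varphi(U),\Psi_A(U)\rangle.\tag{2.5}$$

*Proof.* Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. It bounds $|P(U)|$ on the unit ball.

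The polynomial $P_V$ has at most $d^C$ coefficients. Each is the expectation of a known function of $\mathbf x$ with variance at most $C$. By Chebyshev's inequality, its empirical version $\hat P$ from $(d/\delta)^C$ observations satisfies $\|\hat P-P_V\|_1\le\varepsilon/16$ with probability at least $1-\delta$.

Minimise

$$\big\|\hat P-\sigma_0-(1-\|U\|^2)\sigma_1-\langle\varphi,\Psi_A\rangle\big\|_1$$

over $\sigma_0,\sigma_1,A$ subject to the constraints of Lemma 2.2.3. The polynomial inside the norm is affine in $A$ and in the two Gram matrices. By a Schur complement, the constraint on $A$ is a linear matrix inequality. So this is a semidefinite program of size $d^C$.

The feasible set lies in a ball of radius $d^C$ and contains an explicit ball of radius $d^{-C}$. The ellipsoid method therefore solves the program to accuracy $\varepsilon/16$ in polynomial time. By Lemma 2.2.3, the optimum is at most $\varepsilon/16$.

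The computed decomposition is thus within $3\varepsilon/16$ of $P_V$. Its first two terms are non-negative on the unit ball. Hence $P_V(U)\ge\langle\varphi(U),\Psi_A(U)\rangle-\varepsilon/4$ there, and (2.1) gives (2.5). □

In words, a classifier with low density at the boundary can disagree with the pseudo-labels only if $\varphi(U)$ correlates with a point in the range of $\Psi_A$. The next chapter shows that this range is small enough to be searched.

# Chapter 3. Branching Self-Learning Algorithm and Its Applications

## 3.1 Branching Self-Learning Algorithm

For $\|U\|\le1$ we have $\|\bar\varphi(U)\|^2\le k+1$. Thus $\Psi_A(U)$ belongs to the convex set

$$\mathcal K_A=\big\{(\operatorname{tr}A_\alpha X)_{\alpha=1}^n:\ X\succeq0,\ \operatorname{tr}X\le k+1\big\}.$$

Put $b=(k+1)\Gamma$ and $\kappa=\varepsilon/(8\sqrt k)$. We cover $\mathcal K_A$ by projecting pure noise onto it. Nets of similar sets are used in [4], and Gaussian rounding with an inverse polynomial probability of success is used in [14].

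**Lemma 3.1.1.** *Suppose $\sum_\alpha A_\alpha^2\preceq\Gamma^2I$. Then $\mathcal K_A$ lies in the ball of radius $b$. In $d^C\ln(1/\delta)$ operations, one can draw at most $d^C\ln(1/\delta)$ points of $\mathcal K_A$ that form a $\kappa$-net of it with probability at least $1-\delta$.*

*Proof.* For a unit vector $z$, the Cauchy–Schwarz inequality gives $\|\sum z_\alpha A_\alpha\|_{\rm op}\le\Gamma$. This proves the first claim. Theorem 1.3.3 gives

$$\mathbb E\sup_{\Psi\in\mathcal K_A}\langle g,\Psi\rangle\le\omega:=b\sqrt{2\ln(2n+2)}.$$

Let $\lambda=8\omega/\kappa^2$, and let $\Pi$ be the Euclidean projection onto $\mathcal K_A$. Fix $\Psi^*\in\mathcal K_A$ and put $\hat\Psi=\Pi(\Psi^*+g/\lambda)$. The variational inequality for projections gives

$$\|\hat\Psi-\Psi^*\|^2\le\langle g,\hat\Psi-\Psi^*\rangle/\lambda.$$

The expectation of the right side is at most $\kappa^2/8$. By Markov's inequality, the set

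$$E=\{z:\ \|\Pi(z/\lambda)-\Psi^*\|\le\kappa/2\}$$

has probability at least $1/2$ under $N(\lambda\Psi^*,I)$.

The likelihood ratio of this distribution to $N(0,I)$ has second moment $e^{\lambda^2\|\Psi^*\|^2}$. Since $\lambda^2\le C\ln d$, the Cauchy–Schwarz inequality yields

$$\mathbb P(g\in E)\ge\tfrac14e^{-\lambda^2b^2}\ge d^{-C}.$$

So one draw of $\Pi(g/\lambda)$ falls within $\kappa/2$ of any prescribed point of $\mathcal K_A$ with probability at least $d^{-C}$.

By a volume argument, $\mathcal K_A$ has a $\kappa/2$-net with at most $\exp(d^C)$ points. A union bound over this net shows that $d^C\ln(1/\delta)$ independent draws suffice. Each projection is a bounded convex program of polynomial size. □

The algorithm keeps a list of classifiers. It computes the bound for the pseudo-labels of each one, and it follows every correction that the bound suggests. Its step size is

$$\rho=\frac{\varepsilon}{16kb}.$$

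---

**Algorithm 1** Branching self-learning algorithm

**Input:** unlabelled observations.

**Initialisation:** $\mathcal L_0\leftarrow\{0\}$ and $T\leftarrow\lceil\rho^{-2}\rceil$. All other lists are empty.

**for** $r=0,\dots,T-1$ and each $V\in\mathcal L_r$ **do**

1. Score and pseudo-label a fresh batch with $V$. Compute $A$ by Theorem 2.2.4.
2. Draw a $\kappa$-net of $\mathcal K_A$ by Lemma 3.1.1.
3. Split each point of the net into its tensors $\Psi_1,\dots,\Psi_k$. Reshape each $\Psi_j$ into a $dK\times(dK)^{j-1}$ matrix.
4. For each left singular vector $Z\in\mathbb R^{dK}$ in a singular value decomposition of each matrix, add $V+\rho Z$ and $V-\rho Z$ to $\mathcal L_{r+1}$.

**Output:** $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_T$.

---

We count arithmetic operations and Gaussian draws. The projections and singular value decompositions are needed only to inverse polynomial accuracy, since the proof below leaves a factor of two in the choice of $\rho$.

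**Theorem 3.1.2.** *There is a universal constant $C_0$ for which the following holds. Let $K\ge2$ and $\gamma,\varepsilon\in(0,1]$. There is $C=C(K,\gamma,\varepsilon)$ such that, under Assumption 1.1.3 and for every $\delta\in(0,1/2]$, Algorithm 1 uses at most $(d/\delta)^C$ unlabelled observations and operations, and with probability at least $1-\delta$,*

$$\min_{V\in\mathcal L}\operatorname{dis}(V,W)\le C_0D_\gamma(W)+\varepsilon\qquad\text{for all }\|W\|\le1.$$

*Proof.* Rescale as in Section 2.1. It suffices to prove the inequality with constant $7$, and we then take $C_0=7/c_*$.

Run each call of Steps 1 and 2 with failure probability $\delta'$. Each classifier has at most $d^C\ln(1/\delta')$ successors, and $T$ is constant. The total number of calls is therefore at most $(d\ln(1/\delta'))^C$. Choose $\delta'$ to be a sufficiently high constant power of $\delta/d$. All batches are fresh, so a union bound shows that all calls succeed with probability at least $1-\delta$. The total cost is $(d/\delta)^C$.

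Assume that all calls succeed, and fix $\|W\|\le1$. Call $V$ *bad* if $\operatorname{dis}(V,W)>7D_\gamma(W)+\varepsilon$. Let $V\in\mathcal L_r$ be bad, with $r<T$, and suppose that $U=W-V$ satisfies $\|U\|\le1$. By (2.5),

$$|\langle\varphi(U),\Psi_A(U)\rangle|>\varepsilon/4.$$

Since $\|\varphi(U)\|\le\sqrt k$, some point $\Psi$ of the net satisfies $|\langle\varphi(U),\Psi\rangle|\ge\varepsilon/8$. Hence $|\langle U^{\otimes j},\Psi_j\rangle|\ge\varepsilon/(8k)$ for some $j\ge1$.

Let $s_i$ and $Z_i$ be the singular values and left singular vectors of the reshaped $\Psi_j$. Since $\sum s_i^2\le b^2$,

$$\Big(\frac\varepsilon{8k}\Big)^2\le\|\Psi_j^\top U\|^2=\sum_is_i^2\langle Z_i,U\rangle^2\le b^2\max_i\langle Z_i,U\rangle^2.$$

Thus $|\langle Z_i,U\rangle|\ge2\rho$ for some $i$. In particular, one successor $V'=V\pm\rho Z_i$ satisfies

$$\|W-V'\|^2\le\|W-V\|^2-\rho^2.$$

Start at $V=0$ and follow such successors while the current classifier is bad. The distance to $W$ stays at most one. After $T$ steps its square would be at most $1-T\rho^2\le0$, and $W$ itself is not bad. So the path contains a classifier that is not bad. □

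The labels are now needed only to choose a member of the list, as in learning from a finite cover [3].

**Corollary 3.1.3.** *Under Assumption 1.1.3, let the conditional distribution of $y$ be arbitrary. Suppose that*

$$l\ge C\ln(d/\delta)\qquad\text{and}\qquad u\ge(d/\delta)^C.$$

*There is a polynomial-time algorithm whose output $\hat h$ satisfies, with probability at least $1-\delta$,*

$$\max\{R(\hat h),R_{\mathcal U}(\hat h)\}\le\inf_{\|W\|\le1}\big\{R(h_W)+C_0D_\gamma(W)\big\}+\varepsilon.$$

*In particular, if some $\|W\|\le1$ has $\mathcal M(W^\top\mathbf x,y)\ge\gamma$ almost surely, then both error rates are at most $\varepsilon$.*

*Proof.* Apply Theorem 3.1.2 with $\varepsilon/4$ and $\delta/3$. Return a member of $\mathcal L$ with the fewest mistakes on the labelled sample.

The list is independent of that sample, and $\ln|\mathcal L|\le C\ln(d/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta/3$ all its empirical error rates are within $\varepsilon/4$ of the true ones. Since $R(h_V)\le R(h_W)+\operatorname{dis}(V,W)$, this proves the bound on $R(\hat h)$ with $3\varepsilon/4$ in place of $\varepsilon$.

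The error sets of $K$-class linear classifiers have VC dimension at most $Cd$. Hence, with probability at least $1-\delta/3$, we have $|R_{\mathcal U}-R|\le\varepsilon/4$ uniformly over these classifiers. This gives the transductive bound. □

## 3.2 Tightness of the Result

The next proposition shows that the number of labels is optimal in order. It also shows that the unlabelled data, the density term and a tail condition are all needed.

**Proposition 3.2.1.** *Let $K=2$, let $d$ be large, and let $c>0$ be a sufficiently small universal constant. In each case below, every algorithm has expected error at least $1/5$ on some distribution with the stated properties. For that distribution, $R(h_W)=0$ for some $\|W\|=1$.*

1. *Assumption 1.1.3 holds, $D_{1/4}(W)=0$, $l\le\log_2d-2$, and $u$ is arbitrary.*
2. *Assumption 1.1.3 holds, $D_{1/4}(W)=0$, and $l+u\le cd$.*
3. *Assumption 1.1.3 holds, $D_\gamma(W)\le3$ for all $\gamma$, $l\le cd$, and $u$ is arbitrary.*
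4. *$\mathbb E\mathbf x\mathbf x^\top=I$, $D_{1/4}(W)=0$, $l\le d/2$, and $u$ is arbitrary.*

*Proof.* Write the labels as $y=\operatorname{sign}(w\cdot\mathbf x)$ for a random unit vector $w$. Take $W=(w,-w)/\sqrt2$, so that $m(W^\top\mathbf x)=\sqrt2\,|w\cdot\mathbf x|$. In the first three constructions, $\mathbb Ee^{z\cdot\mathbf x}\le e^{\|z\|^2/8}$ for all $z$, which implies Assumption 1.1.3.

**Case 1.** Let $\mathbf x$ be uniform on $\{\pm1/2\}^d$ and let $w$ be a uniformly chosen coordinate vector. Given the data, $w$ is uniform among the $N$ coordinates consistent with the labels. Any prediction at a fresh point is correct with probability at most $1/2+1/(2\sqrt N)$. Since $N-1$ is binomial with parameters $d-1$ and $2^{-l}$, we have $\mathbb E[1/N]\le2^l/d\le1/4$. The expected error is therefore at least $1/4$.

**Case 2.** Let $w$ be uniform on the sphere. Let $4\mathbf x$ be uniform on $[-2,-1]\cup[1,2]$ along $w$, and independently standard Gaussian on $w^\perp$. Its density relative to the standard Gaussian is $p(w\cdot g)$, where $p$ is even and bounded by a universal constant $B$.

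Regard classifiers as $\pm1$-valued functions of $4\mathbf x$. Then $\mathbb E[yh]=\langle h,f_w\rangle$ in Gaussian $L^2$, where $f_w(g)=p(w\cdot g)\operatorname{sign}(w\cdot g)$. These functions are centred and have squared norm at most $B$. Their Hermite expansions give $|\langle f_w,f_{w'}\rangle|\le B|w\cdot w'|$.

Fix $h$, and let $\nu$ be the spherical measure of the set of $w$ for which $h$ has error at most $1/4$. If $\nu>0$, draw $w,w'$ independently and uniformly from that set. Concentration on the sphere gives

$$\frac14\le\|\mathbb E_wf_w\|^2\le B\,\mathbb E|w\cdot w'|=O\Big(\sqrt{\ln(2/\nu)/d}\Big).$$

Hence $\nu\le2e^{-c'd}$ for a universal $c'>0$.

Reveal all $l+u$ labels. The sample has density at most $(2B)^{l+u}$ relative to Gaussian observations with independent uniform labels, and that reference distribution does not depend on $w$. So the probability of error at most $1/4$ is bounded by $2(2B)^{l+u}e^{-c'd}\le1/5$.

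**Case 3.** Repeat Case 2 with $p=1$. The unlabelled observations are now independent of $w$, so only $l$ enters the density bound. A direct calculation gives $D_\gamma(W)\le4/\sqrt\pi<3$.

**Case 4.** Let $\mathbf x$ be uniform on $\{\pm\sqrt d\,e_i\}_{i\le d}$, and let $w$ be uniform on $\{\pm d^{-1/2}\}^d$. With probability at least $1/2$, a fresh point lies on an axis absent from the labelled sample. Its label is then uniform given the data. □

# Conclusion

This paper makes two contributions. The first is Theorem 2.2.4, a bound on the error of pseudo-labels in terms of the density at the boundary and a remainder that is computed from unlabelled data. It needs no assumption that the current scores approximate the class probabilities. Its proof rests on Lemma 2.2.3, which decomposes moments of an arbitrary sub-Gaussian distribution into a Gaussian part and a remainder that can be searched efficiently.

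The second is the branching self-learning algorithm. For fixed margin, accuracy and number of classes, it approximates every low-density linear classifier by a member of one list, in polynomial time and without labels. As a result, the number of labels needed under low-density separation falls from order $d$ to the optimal order $\log d$.

The exponent of the running time depends on $K,\gamma,\varepsilon$, and we have not estimated it, so the algorithm is not proposed for practical use. The results concern linear scores and do not analyse the random forest procedure of [9]. It remains open whether a self-learning method without branching can reach the same number of labels, and whether the theorem extends to sub-exponential tails.
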